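# Linear Functions Decide the Convergence of the Isotropic Gaussian IGO-ML Algorithm on Smooth Star-Unimodal Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glasmachers proved that the information geometric optimization (IGO) flow of isotropic Gaussians converges on convex quadratic functions if its step size grows on linear functions. We show that a test on linear functions decides the convergence of an actual algorithm. We study maximum likelihood IGO (IGO-ML) with isotropic Gaussians, any fixed population size, any non-negative monotone weights, and any constant learning rate in $(0,1)$. The fitness is assumed to be non-decreasing along rays from its minimizers, with a locally Lipschitz, non-vanishing gradient away from them. On every such problem and from every initial state, the algorithm converges almost surely to a minimizer if and only if the expected change of the logarithmic step size on a linear function is non-negative. If this change is positive and the problem has a finite condition number, then convergence is linear. The proof does not use transitivity of comparisons, so it also covers smooth convex-concave games that have a saddle point. On non-degenerate bilinear games the algorithm can converge linearly, although no trajectory of the flow converges to the solution. Finally, we show that the flow with non-constant weights has no potential function on these problems, which answers a question of Glasmachers.

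## 1 Introduction

An evolution strategy (ES) is run with a finite population and with learning rates that are fixed before the problem is seen. A useful convergence theory should tell us which of these settings work, and on which problems.

Information geometric optimization [13] associates a deterministic flow with such an algorithm. Glasmachers [9] proposed to prove convergence of this flow first, and then to transfer the result to the algorithm. He carried out the first step for isotropic Gaussians on convex quadratic functions, assuming only that the step size grows on linear functions. Akimoto, Auger and Hansen [4] obtained a similar result, together with local convergence near non-degenerate minima. The goals left open in [9] include smooth unimodal problems and the transfer to actual algorithms. That paper also asks whether the flow has a potential function.

Much has been proved since. The elitist (1+1)-ES converges linearly on smooth strongly convex and on smooth positively homogeneous functions [3]. For non-elitist strategies the picture is less complete. Markov chain methods give linear behavior on smooth scaling-invariant functions, but do not determine the sign of the rate [15]. Gissler [8] determines the sign on quadratic functions for small learning rates that depend on the Hessian, and deduces local convergence with high probability. The ODE method [5] also needs a learning rate that is small for the problem at hand. Kimura and Akimoto [10] treat the full covariance version of the update studied here, with an infinite population, on quadratic functions, and under an assumption on the covariance matrices along the run.

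We give an exact criterion for the isotropic IGO-ML algorithm. Let $\ell$ be the expected change of $\log\sigma$ in one generation on a linear function. This number depends only on the dimension and the strategy parameters. We consider smooth star-unimodal problems (Definition 1), which need not be convex or scaling-invariant and may have degenerate or non-unique solutions.

- If $\ell\ge0$, the algorithm converges almost surely to a solution, on every such problem and from every initial state. If $\ell<0$, it converges prematurely with positive probability, again on every such problem and from every initial state (Theorem 1).
- If $\ell>0$ and the condition number $\kappa$ is finite, convergence is linear. Three samples per generation and a learning rate depending only on $d$ give an expected time of $O(\kappa^2d^3\log(1/\varepsilon))$, plus terms logarithmic in the initial state (Theorem 2).
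- Comparisons need not be transitive. The same theorems cover smooth convex-concave games with a saddle point, where the algorithm learns only who wins each match.

To our knowledge, no necessary and sufficient condition of this kind was known for a non-elitist ES with a finite population. We do not obtain it by approximating the flow. Instead we exhibit a supermartingale that depends on the problem only through the location of a solution. Theorem 3 shows that this is essential for games, where the algorithm converges in cases in which the flow does not. That theorem also extends the result of [9] and answers the question about the potential.

## 2 The Information Geometric Optimization Algorithm

We describe a problem by a Borel function $\varphi:\mathbb R^d\times\mathbb R^d\to\mathbb R$ with $\varphi(x,y)=-\varphi(y,x)$. The point $x$ is better than $y$ if $\varphi(x,y)<0$. Minimization of a fitness $f$ corresponds to $\varphi(x,y)=f(x)-f(y)$. The algorithm sees only the sign of $\varphi$, so all results carry over to strictly increasing transformations of $f$. We write $\nabla_1$ for the gradient in the first argument and put $F(x)=\nabla_1\varphi(x,x)$. The closed ball is denoted by $B(x,r)$.

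**Definition 1.** Let $S$ be a closed, non-empty, proper subset of $\mathbb R^d$. We call $\varphi$ a *smooth star-unimodal problem* with solution set $S$ if the following hold.

**(U)** $\operatorname{sgn}\varphi(s+t(x-s),y)\le\operatorname{sgn}\varphi(x,y)$ for all $s\in S$, $x,y\in\mathbb R^d$ and $t\in(0,1)$.

**(R)** For every $p\notin S$, the function $\varphi$ has a Lipschitz gradient near $(p,p)$, and $F(p)\neq0$.

Condition (U) says that moving straight towards a solution never loses a comparison that was won before. There are three main examples.

*Minimization.* Let $f$ be non-decreasing along every ray that starts in $S$, with a locally Lipschitz, non-vanishing gradient outside $S$. The first condition holds for all convex and quasi-convex functions that attain their minimum, with $S=\arg\min f$. More generally, it holds when all sub-level sets are star-shaped about a unique minimizer.

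*Games.* Let $h(a,b)$ be non-constant, convex in $a$ and concave in $b$, with a locally Lipschitz gradient and at least one saddle point. A candidate $x=(a,b)$ holds a strategy for each side. Two candidates play twice, changing sides:
$$\varphi\big((a,b),(a',b')\big)=h(a,b')-h(a',b).$$
This comparison is in general not transitive. The zeros of $F=(\nabla_ah,-\nabla_bh)$ form the set $S$ of saddle points, which gives (R). The function $\varphi(\cdot,y)$ is convex and $\varphi(s,y)\le0$ for $s\in S$. Hence $\varphi(s+t(x-s),y)\le t\varphi(x,y)$, which gives (U).

*Constraints.* Consider minimizing $f(a)$ subject to $g_k(a)\le0$, where all functions are convex with locally Lipschitz gradients and a Karush–Kuhn–Tucker pair exists. The augmented Lagrangian [14]
$$h(a,b)=f(a)+\tfrac12\sum_k\big(\max\{0,b_k+g_k(a)\}^2-b_k^2\big)$$
is a game as above, and its saddle points are exactly these pairs.

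We next measure the scale on which a problem looks linear.

**Definition 2.** The problem is *flat at scale $r>0$ around $\mu$* if $\varphi$ is $C^1$ on $B(\mu,r)^2$, $F(\mu)\ne0$, and
$$\|\nabla_1\varphi(x,y)-F(\mu)\|\le\frac{\|F(\mu)\|}{r}\max\{\|x-\mu\|,\|y-\mu\|\}\qquad\text{for all }x,y\in B(\mu,r).\tag{1}$$
It has *condition number at most $\kappa\ge1$* on a set $N$ if it is flat at scale $\operatorname{dist}(\mu,S)/\kappa$ around every $\mu\in N\setminus S$. If no set is named, then $N=\mathbb R^d$.

Flatness passes to smaller scales. By (R) and a finite covering, every compact set disjoint from $S$ has a common scale of flatness.

Call $\varphi$ *$\Lambda$-smooth* if it is $C^1$ and $\|\nabla_1\varphi(x,y)-F(\mu)\|\le\Lambda\max\{\|x-\mu\|,\|y-\mu\|\}$ for all $x,y,\mu$. It is then flat at scale $\|F(\mu)\|/\Lambda$. Thus, for a strongly convex function with a Lipschitz gradient, one can take $\kappa$ to be the usual condition number. The condition number is also finite for quadratic games, because $F$ is affine. By scaling, it is finite for positively homogeneous fitness functions that satisfy Definition 1 with $S=\{0\}$.

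We turn to the algorithm. Its state is $\theta=(\mu,\sigma)\in\Theta=\mathbb R^d\times(0,\infty)$, encoding $P_\theta=\mathcal N(\mu,\sigma^2I)$. In each generation it samples $x_i=\mu+\sigma z_i$ for $i=1,\dots,\lambda$, with independent standard normal vectors $z_i$. For $i<j$, sample $i$ wins against $j$ if $\varphi(x_i,x_j)\le0$, and otherwise $j$ wins.

A *selection rule* maps each table of wins and losses to weights $w_1,\dots,w_\lambda\ge0$ with sum one. We require it to be *monotone*: turning a loss of $i$ into a win does not decrease $w_i$. For example, one may sort the samples by their number of wins, break ties by index, and assign fixed non-increasing weights. For a fitness function this is ordinary rank-based selection. Giving all weight to the winner of a knockout tournament is another monotone rule.

With a learning rate $\eta\in(0,1)$ and
$$G=\sum_iw_iz_i,\qquad H=\sum_iw_i\|z_i\|^2-d,$$
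the next state $\theta'=(\mu',\sigma')$ is
$$\mu'=\mu+\eta\sigma G,\qquad\sigma'=\sigma Y,\qquad Y^2=1+\frac{\eta H-\eta^2\|G\|^2}{d}.\tag{2}$$
Thus $P_{\theta'}$ is the maximum likelihood fit to $(1-\eta)P_\theta+\eta\sum_iw_i\delta_{x_i}$. This is the IGO-ML algorithm of [13], and equally the natural gradient step in the expectation parameters $(\mu,\|\mu\|^2+d\sigma^2)$. We call $d$, $\eta$ and the selection rule the *strategy parameters*. The state after $t$ generations is $\theta_t=(\mu_t,\sigma_t)$.

Since $\|G\|^2\le\sum_iw_i\|z_i\|^2$, the update satisfies
$$(1-\eta)\big(d+\eta^2\|G\|^2\big)\le dY^2,\qquad dY^2+\eta^2\|G\|^2\le(1-\eta)d+\eta\max_i\|z_i\|^2.\tag{3}$$
With $M=\max\{1,\max_i\|z_i\|^2/d\}$ we therefore have
$$1-\eta\le Y^2\le M,\qquad\|G\|^2\le dM,\qquad\mathbb EM\le\mathbb EM^2\le1+3\lambda\le4\lambda.\tag{4}$$

## 3 Analysis of the IGO Algorithm

Our basic tool is Gaussian integration by parts, in a form that needs monotonicity in place of differentiability.

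**Lemma 1.** *Let $v$ be a $C^1$ vector field on $\mathbb R^d$ that has compact support or is of the form $v(z)=z^*-z$. Let $W$ be a bounded Borel function that is non-decreasing along the trajectories of $v$. Then a standard normal vector $z$ satisfies*
$$\mathbb E\big[W(z)\big(\langle z,v(z)\rangle-\operatorname{div}v(z)\big)\big]\ge0.$$

*Proof.* Let $T_t$ be the flow of $v$ and $\nu$ the density of $z$. The density of $T_tz$ is
$$\nu_t(y)=\nu(T_{-t}y)\exp\Big(-\int_0^t\operatorname{div}v(T_{-u}y)\,du\Big).$$
For both types of field, $\partial_t\nu_t$ is dominated by an integrable function for $0\le t\le1$. At $t=0$ it equals $\nu(y)(\langle y,v(y)\rangle-\operatorname{div}v(y))$. So the expectation in question is the right derivative at zero of the non-decreasing function $t\mapsto\mathbb EW(T_tz)$. ∎

For $s\in S$ define
$$\Psi_s(\theta)=\|\mu-s\|^2+2d\sigma^2.$$
The following lemma is the core of the paper. It holds at every learning rate and uses no smoothness.

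**Lemma 2.** *There is a constant $c>0$, depending only on the selection rule, such that $\mathbb E\|G\|^2\ge cd$ for every $\varphi$ and $\theta$. If (U) holds, then for all $s\in S$ and $\theta\in\Theta$,*
$$\mathbb E\Psi_s(\theta')\le\Psi_s(\theta)-\mathbb E\|\mu'-\mu\|^2\le\Psi_s(\theta)-c\eta^2d\sigma^2.$$

*Proof.* The rule produces a finite number $k$ of weight vectors. For each fixed one, $\sum_iw_iz_i$ is an isotropic Gaussian with variance at least $1/\lambda$ per coordinate. For $u=1/(4ek^2)$, the Chernoff bound gives $\Pr(\chi^2_d\le ud)\le(eu)^{d/2}\le1/(2k)$. By a union bound, $\|G\|^2\ge ud/\lambda$ with probability at least $1/2$. We take $c=u/(2\lambda)$.

Now put $z^*=(s-\mu)/\sigma$ and fix all samples but $z_i$. When $z_i$ follows the field $z^*-z$, the point $x_i$ moves straight towards $s$. By (U) it keeps all its wins, so $w_i$ does not decrease. Lemma 1 gives $\mathbb E[w_i(\langle z_i,z^*\rangle-\|z_i\|^2+d)]\ge0$. Summing over $i$ yields
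$$\mathbb E\big[\langle G,\mu-s\rangle+\sigma H\big]\le0.\tag{5}$$
On the other hand, (2) gives the identity
$$\Psi_s(\theta')-\Psi_s(\theta)=2\eta\sigma\big(\langle G,\mu-s\rangle+\sigma H\big)-\eta^2\sigma^2\|G\|^2.$$
Taking expectations completes the proof. ∎

Inequality (5) says that the step size can grow only if the mean moves towards every solution. A related dilation argument underlies the cutting plane method of Lee and Valiant for star-convex functions [11], and a quadratic Lyapunov function was used for the flow in [4]. What makes Lemma 2 exact is the second order term. The move of the mean adds $\|\mu'-\mu\|^2$ to $\Psi_s$, and the maximum likelihood update of the variance removes twice that amount.

### 3.1 Linear Objective Functions

Let $f(x)=\langle n,x\rangle$ with $\|n\|=1$. Denote the corresponding values of $w_i$, $H$ and $Y$ by $w_i^0$, $H_0$ and $Y_0$. The weights depend only on the independent standard normal variables $\xi_i=\langle n,z_i\rangle$. We define
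$$\ell=\mathbb E\log Y_0,\qquad L=\mathbb EH_0=\mathbb E\sum_iw_i^0(\xi_i^2-1).$$
Neither number depends on $n$ or $\theta$, and $L$ depends only on the selection rule. The condition $L>0$ is the finite population form of the assumption in [9].

**Lemma 3.** *If $\ell\ge0$, then $L>0$ and $\eta\le L/(cd)$. Conversely, let $L>0$ and $\eta\le\eta_d:=L/(32\lambda d)$. Then for every $\varphi$ and $\theta$,*
$$\mathbb E\log Y\ge\frac{\eta}{2d}\Big(\mathbb EH-\frac L4\Big),\tag{6}$$
*and in particular $\ell>0$.*

*Proof.* The first claim follows from $2\ell\le\mathbb EY_0^2-1\le\eta L/d-c\eta^2$. For the second, note that $L\le\lambda$, so $\eta\le1/2$. By (3), the variable $u=Y^2-1$ lies in $[-\eta,\eta M]$. Hence $\log(1+u)\ge u-u^2$, and (4) gives
$$2\,\mathbb E\log Y\ge\frac\eta d\,\mathbb EH-\eta^2\big(\mathbb EM+\mathbb EM^2\big)\ge\frac\eta d\,\mathbb EH-8\lambda\eta^2.$$
Finally, $8\lambda\eta^2\le\eta L/(4d)$. ∎

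For $\lambda\le2$, symmetry gives $L=0$, and so $\ell<0$. For $\lambda=3$, with all weight on the winner, $L=\mathbb E[(\min_i\xi_i)^2]-1=\sqrt3/(2\pi)>0$. So three is the smallest population size for which $\ell\ge0$ is possible. With winner $x$, the update then reads
$$\mu'=(1-\eta)\mu+\eta x,\qquad\sigma'^2=(1-\eta)\big(\sigma^2+\eta\|x-\mu\|^2/d\big).$$

### 3.2 Smooth Star-Unimodal Problems

We compare one generation on $\varphi$ with one generation on the linear function with $n=F(\mu)/\|F(\mu)\|$, using the same samples.

**Lemma 4.** *Let $\varphi$ be flat at scale $r$ around $\mu$. If $0<R\le r/\sigma$, then*
$$\Pr(w\ne w^0)\le\frac{\lambda d}{R^2}+\frac{\lambda^2R^2\sigma}{r}.\tag{7}$$
*If $\sigma\le r$, and $g(y)=\log y$ or $g(y)=y^\beta$ with $0<\beta\le1$, then*
$$\big|\mathbb Eg(Y)-\mathbb Eg(Y_0)\big|\le C_0(\sigma/r)^{1/4},\tag{8}$$
*where $C_0$ depends only on the strategy parameters.*

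*Proof.* By Markov's inequality, all $\|z_i\|$ are at most $R$, except with probability at most $\lambda d/R^2$. Assume this. Since $\varphi(x_j,x_j)=0$, integrating (1) along the segment from $x_j$ to $x_i$ gives
$$\Big|\frac{\varphi(x_i,x_j)}{\sigma\|F(\mu)\|}-(\xi_i-\xi_j)\Big|\le\frac{R\sigma}r\|z_i-z_j\|\le\frac{2R^2\sigma}r.$$
So the two comparisons agree unless $|\xi_i-\xi_j|\le2R^2\sigma/r$. The density of $\xi_i-\xi_j$ is below $1/2$, and there are fewer than $\lambda^2/2$ pairs. This proves (7).

For $R=(r/\sigma)^{1/4}$, the right side of (7) is $(\lambda d+\lambda^2)(\sigma/r)^{1/2}$. We have $Y=Y_0$ when $w=w^0$. By (4), both $|g(Y)|$ and $|g(Y_0)|$ are at most $M+|\log(1-\eta)|$. The Cauchy–Schwarz inequality now gives (8). ∎

We say that a run *converges prematurely* if $\theta_t\to(p,0)$ for some $p\notin S$.

**Theorem 1.** *Run the algorithm (2) with a monotone selection rule and $\eta\in(0,1)$ on a smooth star-unimodal problem, from any $\theta_0\in\Theta$.*

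*(a) If $\ell\ge0$, then almost surely $\theta_t\to(s,0)$ for some $s\in S$.*

*(b) If $\ell<0$, then the run converges prematurely with positive probability. This probability is one if the condition number is finite and $S$ lies in a hyperplane, for instance if $S$ is a single point.*

*Proof of (a).* By Lemma 2, each $\Psi_s(\theta_t)$ is a non-negative supermartingale, and $\mathbb E\sum_t\sigma_t^2<\infty$. Hence, almost surely, $\sigma_t\to0$ and $\|\mu_t-s\|$ converges for every $s$ in a countable dense subset of $S$. By approximation, it then converges for every $s\in S$. In particular, $(\mu_t)$ is bounded, and it converges as soon as it has a cluster point in $S$. This is the usual argument for stochastic Fejér sequences [7]. It remains to find such a cluster point.

Let $Q$ be a compact set disjoint from $S$, with common scale of flatness $r$. Put $U(\sigma)=\log\sigma+\sigma^{1/8}$. For $\mu\in Q$ and $\sigma\le\min\{r,1\}$, inequality (8) gives
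$$\mathbb EU(\sigma')-U(\sigma)\ge\ell+\sigma^{1/8}\big(\mathbb EY_0^{1/8}-1\big)-2C_0(\sigma/r)^{1/4}.$$
By (3), $Y_0<1$ with positive probability. Since $e^x>1+x$ for $x\ne0$, we get $\mathbb EY_0^{1/8}>1+\ell/8\ge1$. So there is $\bar\sigma>0$ such that the right side is non-negative for $\sigma\le\bar\sigma$.

Fix $t_0$, and let $\tau$ be the first $t\ge t_0$ with $\mu_t\notin Q$ or $\sigma_t>\bar\sigma$. Then $U(\sigma_{t\wedge\tau})$, $t\ge t_0$, is a submartingale. Its positive part is bounded in expectation, because $U(\sigma)\le1+2\sigma^2$ and $2d\,\mathbb E\sigma_{t\wedge\tau}^2\le\Psi_s(\theta_0)$. It therefore has a finite limit almost surely. Since $U(\sigma_t)\to-\infty$, it follows that $\tau<\infty$ almost surely.

Apply this to all $t_0$ and all sets $Q_k=\{x:\|x\|\le k,\ \operatorname{dist}(x,S)\ge1/k\}$. Because $\sigma_t\to0$, almost surely the mean does not eventually stay in any $Q_k$. Being bounded, it has a cluster point in $S$.

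*Proof of (b).* We construct traps, and then show that the algorithm can enter them.

The derivative of $\beta\mapsto\mathbb EY_0^\beta$ at zero is $\ell<0$. By (8) there are thus $\beta,\gamma,\varepsilon_0\in(0,1)$ such that $\mathbb EY^\beta\le1-\gamma$ whenever $\varphi$ is flat at scale $r$ around $\mu$ and $\sigma\le\varepsilon_0r$. By (4), we always have $\mathbb E\|\mu'-\mu\|^\beta\le m\sigma^\beta$, where $m=\mathbb E(dM)^{\beta/2}\ge1$.

Call $(p,r)$ a *trap* if $B(p,r)$ is disjoint from $S$ and $\varphi$ is flat at scale $r$ around each of its points. For a trap, put
$$U(\theta)=\|\mu-p\|^\beta+\frac{2m}\gamma\sigma^\beta.$$
If $U(\theta)<(\varepsilon_0r)^\beta$, then $\mu\in B(p,r)$ and $\sigma\le\varepsilon_0r$. Subadditivity of $x\mapsto x^\beta$ then gives
$$\mathbb EU(\theta')\le U(\theta)-m\sigma^\beta.$$
Start from a state with $U\le(\varepsilon_0r)^\beta/2$. By the maximal inequality, $U$ stays below $(\varepsilon_0r)^\beta$ forever with probability at least $1/2$. Up to the exit time, the sums of $\sigma_t^\beta$ and of $\|\mu_{t+1}-\mu_t\|^\beta$ have finite expectation. So if there is no exit, then almost surely $\sigma_t\to0$ and $\mu_t$ converges in $B(p,r)$. Hence there is $\varepsilon_1>0$, depending only on the strategy parameters, such that premature convergence has probability at least $1/2$ from every state with
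$$\|\mu-p\|\le\varepsilon_1r,\qquad\sigma\le\varepsilon_1r.\tag{9}$$

Now let $\|p-\mu_0\|\le k\sigma_0$ and $\delta\in(0,1/2]$. Consider the event that all $z_i$ of the first generation lie within $\delta$ of $(p-\mu_0)/(\eta\sigma_0)$, and that all $z_i$ of the next $N$ generations have norm at most $\delta$. On this event, $\|\mu_1-p\|\le\delta\sigma_0$ and $\sigma_1\le(k/\eta+1)\sigma_0$, whatever the weights. By (3), each of the next $N$ generations has $Y^2\le1-\eta/2$ and $\|\mu'-\mu\|\le\delta\sigma$. So for small $\delta$ and large $N$ the final state satisfies (9). The probability of this event is bounded below by a positive number that depends only on $k$, $r/\sigma_0$ and the strategy parameters. Every $p\notin S$ belongs to some trap $(p,r)$, which proves the first claim.

For the second claim, let $(\mu,\sigma)$ be any state. Move from $\mu$ a distance $\sigma$ perpendicularly away from the hyperplane, and call the resulting point $p$. Then $\operatorname{dist}(p,S)\ge\sigma$, so $(p,\sigma/(2\kappa))$ is a trap. Here $k=1$ and $r/\sigma=1/(2\kappa)$. Thus the probability of premature convergence is bounded away from zero, uniformly over all states. By the Markov property and Lévy's zero-one law, it equals one. ∎

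### 3.3 Convergence Rates

To obtain rates we need to know how much the step size can shrink when it is not small.

**Lemma 5.** *Let $\ell>0$. There are $a_1,a_2>0$, depending only on the strategy parameters, such that*
$$\mathbb E\log Y\ge a_1-a_2\min\{1/d,\ \sigma^2/r^2\}\tag{10}$$
*whenever $\varphi$ is flat at scale $r$ around $\mu$. Without flatness, (10) holds with the minimum replaced by $1/d$. If $\eta=\eta_d$, one can take $a_1=\eta L/(8d)$ and $a_2=C\eta d$, where $C$ depends only on the selection rule.*

*Proof.* By (8), $\mathbb E\log Y\ge\ell/2$ when $\sigma/r$ is below some positive constant. In all other cases $\log Y\ge\frac12\log(1-\eta)$. So $a_1=\ell/2$ and a large $a_2$ will do.

Now let $\eta=\eta_d$ and $\rho=d\sigma/r$. By (6) it suffices to show
$$\mathbb EH\ge L/2-2C\min\{d,\rho^2\}.\tag{11}$$
Let $K\ge2$ be a constant to be chosen, and put $R=K\sqrt d$ and $\alpha=R\sigma/r$. Then $\alpha R=K^2\rho$. If $\alpha>1/2$, the minimum in (11) is at least $d/(4K^2)$, and (11) follows from $H\ge-d$ for large $C$. The same bound covers the case without flatness. So assume $\alpha\le1/2$, which implies $\rho^2\le d$.

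Write $z_i=\xi_in+\zeta_i$ with $\zeta_i\perp n$, so that
$$H=\sum_iw_i(\xi_i^2-1)+\sum_iw_i\big(\|\zeta_i\|^2-(d-1)\big).$$
By (7) and Cauchy–Schwarz, the expectation of the first sum is at least
$$L-\lambda\sqrt2\,\big(\lambda/K^2+\lambda^2K^2\rho\big)^{1/2}.\tag{12}$$

For the second sum we use Lemma 1 again. Choose a $C^1$ function $\chi_0:[0,\infty)\to[0,1]$ that equals one on $[0,1/2]$, vanishes on $[1,\infty)$, and has $|\chi_0'|\le3$. Put $\chi=\prod_j\chi_0(\|z_j\|^2/R^2)$. Let $\mathcal A$ be the event that $\|z_j\|^2>R^2/2$ for some $j$. Chebyshev's inequality gives $\Pr(\mathcal A)\le32\lambda/(K^4d)$.

Fix all samples but $z_i$, and consider the field $v(z_i)=\chi\cdot(\zeta_i-2\alpha Rn)$. Where $\chi\ne0$, inequality (1) gives $\nabla_1\varphi(x_i,x_j)/\|F(\mu)\|=n+e$ with $\|e\|\le\alpha$. Moreover,
$$\langle n+e,\ \zeta_i-2\alpha Rn\rangle\le\alpha R-2\alpha R(1-\alpha)\le0.$$
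So every $\varphi(x_i,x_j)$ with $j\ne i$ is non-increasing along $v$, and $w_i$ is non-decreasing. Lemma 1 yields
$$\mathbb E\big[w_i\chi\big(\|\zeta_i\|^2-(d-1)\big)\big]\ge2\alpha R\,\mathbb E[w_i\chi\xi_i]+\mathbb E\big[w_i\langle\nabla_{z_i}\chi,\ \zeta_i-2\alpha Rn\rangle\big].$$
The last inner product vanishes outside $\mathcal A$, and its absolute value is at most $(6/R)\cdot2R=12$. Removing $\chi$ on the left changes that side by at most $\sqrt{2d\Pr(\mathcal A)}$, by Cauchy–Schwarz. Therefore
$$\mathbb E\big[w_i\big(\|\zeta_i\|^2-(d-1)\big)\big]\ge-2K^2\rho-384\lambda/K^4-8\sqrt\lambda/K^2.$$
Together with (12), this gives
$$\mathbb EH\ge L-C_1\big(1/K+K\sqrt\rho+K^2\rho\big),$$
where $C_1$ depends only on $\lambda$. Choose $K=\max\{2,4C_1/L\}$. By Young's inequality, $C_1(K\sqrt\rho+K^2\rho)\le L/4+2C\rho^2$ for a suitable $C$ independent of $d$. This proves (11). ∎

Let $\Psi(\theta)=\operatorname{dist}(\mu,S)^2+2d\sigma^2$. The quantity
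$$E_0=\log\frac{\Psi(\theta_0)}{2d\sigma_0^2}\ge0$$
measures by how much the initial step size is too small.

**Theorem 2.** *Let $\ell>0$. There are constants $T_1,T_2$, depending only on the strategy parameters, such that the following holds on every smooth star-unimodal problem.*

*(a) If $\varphi$ is $\Lambda$-smooth, the expected number of generations until $\|F(\mu_t)\|\le\varepsilon$ is at most*
$$T_1\Lambda^2\Psi(\theta_0)/\varepsilon^2+T_2E_0.$$

*(b) If the condition number is at most $\kappa$ and $\varepsilon^2\le\Psi(\theta_0)$, the expected number of generations until $\Psi(\theta_t)\le\varepsilon^2$ is at most*
$$3\kappa^2T_1\log\frac{2\Psi(\theta_0)}{(1-\eta)\varepsilon^2}+T_2E_0.$$

*(c) If the condition number is at most $\kappa$ on some open set containing $S$, then almost surely*
$$\limsup_{t\to\infty}\frac1t\log\Psi(\theta_t)\le-\frac1{3\kappa^2T_1}.$$

*For a fixed selection rule with $L>0$ and $\eta=\eta_d$, one has $T_1=O(d^3)$ and $T_2=O(d^2)$.*

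*Proof.* Put $a_3=c\eta^2d$, $T_1=a_2/(a_1a_3)$ and $T_2=1/(2a_1)$. The last claim follows from Lemma 5. Applying Lemma 2 to a point of $S$ nearest to $\mu$ gives
$$\mathbb E\Psi(\theta')\le\Psi(\theta)-a_3\sigma^2.\tag{13}$$

(a) Let $\tau$ be the hitting time. Before $\tau$, the problem is flat at scale $\varepsilon/\Lambda$ around $\mu_t$. By (13), $\mathbb E\sum_t\sigma_t^2\le\Psi(\theta_0)/a_3$. Summing (10), we get
$$\mathbb E\log\frac{\sigma_{t\wedge\tau}}{\sigma_0}\ge a_1\mathbb E[t\wedge\tau]-\frac{a_2\Lambda^2\Psi(\theta_0)}{a_3\varepsilon^2}.$$
By Jensen's inequality and (13), the left side is at most $E_0/2$. Now let $t\to\infty$.

(b) As in the drift analysis of the (1+1)-ES [2], we add a penalty for small step sizes to a logarithmic distance. Put $\gamma=a_3/(6a_2\kappa^2)$ and
$$U(\theta)=\log\Psi(\theta)+\gamma\log\frac{\Psi(\theta)}{2d\sigma^2}\ \ge\ \log\Psi(\theta).$$
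Let $D=\operatorname{dist}(\mu,S)$. With $r=D/\kappa$, the minimum in (10) is at most
$$\frac{\kappa^2\sigma^2}{\max\{d\sigma^2,D^2\}}\le\frac{3\kappa^2\sigma^2}{\Psi(\theta)}.$$
This includes the case $D=0$. Jensen's inequality and (13) give $\mathbb E\log\Psi(\theta')\le\log\Psi(\theta)-a_3\sigma^2/\Psi(\theta)$. Hence
$$\mathbb EU(\theta')-U(\theta)\le-\frac{a_3\sigma^2}{\Psi(\theta)}-2\gamma\Big(a_1-\frac{3a_2\kappa^2\sigma^2}{\Psi(\theta)}\Big)=-2\gamma a_1=-\frac1{3\kappa^2T_1}.\tag{14}$$

The new distance $D'$ differs from $D$ by at most $\|\mu'-\mu\|$. By (3), we obtain $\Psi(\theta)\le2D'^2+2d\sigma'^2/(1-\eta)$ and $\Psi(\theta')\le2D^2+2d\sigma^2M$. Therefore
$$\frac{1-\eta}2\le\frac{\Psi(\theta')}{\Psi(\theta)}\le2M.\tag{15}$$
So $U(\theta_t)\ge\log((1-\eta)\varepsilon^2/2)$ up to and including the hitting time. Summing (14) up to that time gives the claim.

(c) By Theorem 1, the mean eventually stays in the open set, so (14) applies in all late generations. By (4) and (15), the increments of $U(\theta_t)$ have uniformly bounded conditional second moments. By the strong law for martingales, the martingale part of $U(\theta_t)$ is $o(t)$ almost surely. The claim follows from $\log\Psi\le U$. ∎

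Part (c) applies, for example, to every smooth star-unimodal fitness that is $C^2$ near its unique minimizer and has a positive definite Hessian there.

**Remark.** The proofs use only estimates for single generations, and the constants in these estimates depend on $\varphi$ only through $S$ and the scales of flatness. So the problem may be replaced before each generation by an adversary who knows the past. Theorem 1(a) remains true if the adversary chooses from finitely many smooth star-unimodal problems with the same $S$. Theorem 2(b) remains true for any measurable choice among such problems with the same $S$ and condition number at most $\kappa$.

### 3.4 The IGO Flow

We finally return to the setting of [9]. Let $\omega:[0,1]\to\mathbb R$ be non-increasing, and put $W_\theta(x)=\omega\big(P_\theta\{y:\varphi(y,x)<0\}\big)$. The IGO flow is
$$\dot\mu=\sigma\bar G(\theta),\qquad\dot\sigma=\frac{\sigma}{2d}\bar H(\theta),$$
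where
$$\bar G(\theta)=\mathbb E[W_\theta(\mu+\sigma z)\,z],\qquad\bar H(\theta)=\mathbb E\big[W_\theta(\mu+\sigma z)(\|z\|^2-d)\big].$$
In [9] the constant $2d$ appears as $4d$. The proof below works for either value if $\Psi_s$ is changed accordingly. With $\Phi$ the distribution function of a standard normal variable $\xi$, the assumption of [9] reads $L_\omega:=\mathbb E[\omega(\Phi(\xi))(\xi^2-1)]>0$.

**Theorem 3.** *(a) Let $f$ be a continuous fitness that defines a smooth star-unimodal problem with $S=\{s\}$. If $L_\omega>0$, then every trajectory of the flow converges to $(s,0)$.*

*(b) For the game $h(a,b)=a^TAb$ with $A$ square and invertible, $\|\mu\|^2+2d\sigma^2$ is constant along every trajectory. Hence no trajectory converges to the Dirac peak over the saddle point.*

*(c) If $\omega$ is not almost everywhere constant, then on no smooth star-unimodal problem is the flow the natural gradient flow of a $C^1$ function on $\Theta$. This includes all convex quadratic functions considered in [9].*

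*Proof.* We need two observations. First, let $p\notin S$, $n=F(p)/\|F(p)\|$ and $\theta\to(p,0)$. By (R), $\varphi(\mu+\sigma z',\mu+\sigma z)/\sigma\to\langle F(p),z'-z\rangle$. Hence $W_\theta(\mu+\sigma z)\to\omega(\Phi(\langle n,z\rangle))$ for almost every $z$. Dominated convergence gives
$$\bar G(\theta)\to-b_\omega n,\qquad\bar H(\theta)\to L_\omega,\tag{16}$$
where $b_\omega=-\mathbb E[\omega(\Phi(\xi))\xi]$. This number is positive unless $\omega$ is almost everywhere constant.

Second, let $z^*=(s-\mu)/\sigma$, and let $\nu$ be the standard normal density. In polar coordinates around $z^*$,
$$\frac{d}{dt}\Psi_s=2\sigma\langle\bar G,\mu-s\rangle+2\sigma^2\bar H=-2\sigma^2\int_{\|e\|=1}\int_0^\infty W_\theta(s+\sigma ue)\,\partial_u\big(u^d\nu(z^*+ue)\big)\,du\,de.$$
By (U), $W_\theta$ is non-increasing along rays from $s$. Integration by parts in $u$ shows that the derivative of $\Psi_s$ is non-positive. It vanishes exactly when $W_\theta$ is constant on almost every open ray from $s$.

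(a) By (R), the level sets of $f$ are null sets and $s$ is the unique minimizer. So the quantile $P_\theta\{f<f(x)\}$ is continuous in $(\theta,x)$, and it is uniformly distributed when $x\sim P_\theta$. Since $\omega$ has countably many discontinuities, $\bar G$ and $\bar H$ are continuous. They are also bounded, so trajectories exist for all time.

The quantile is positive for $x\ne s$ and tends to zero as $x\to s$. If $W_\theta$ were constant on almost every ray, it would therefore equal $\omega(0+)$ almost everywhere. Then $\omega$ would be almost everywhere constant, contradicting $L_\omega>0$. Thus the derivative of $\Psi_s$ is negative on all of $\Theta$.

Suppose that $\Psi_s$ decreases to a positive limit along a trajectory. Whenever $\sigma$ is small enough, $\mu$ then lies in a fixed compact set that does not contain $s$. By (16) and compactness, $\dot\sigma>0$ on this set for all sufficiently small $\sigma$. So $\sigma$ is bounded away from zero, and the trajectory stays in a compact subset of $\Theta$. There the derivative of $\Psi_s$ is bounded above by a negative constant, which is impossible.

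(b) Here $S=\{0\}$ and $\varphi(y,x)$ is linear in $x$. So $W_\theta$ is constant on every open ray from the origin.

(c) The Fisher metric is $(\|\mathrm d\mu\|^2+2d\,\mathrm d\sigma^2)/\sigma^2$. A potential $J$ would thus satisfy $\nabla_\mu J=\bar G/\sigma$ and $\partial_\sigma J=\bar H/\sigma$. Integrate $\mathrm dJ$ around the rectangle with corners $(p,\varepsilon)$, $(p+\varepsilon n,\varepsilon)$, $(p+\varepsilon n,2\varepsilon)$ and $(p,2\varepsilon)$. The integral is zero. But by (16), as $\varepsilon\to0$ it tends to
$$-b_\omega+L_\omega\log2+b_\omega/2-L_\omega\log2=-b_\omega/2\neq0.\qquad∎$$

## 4 Discussion

For the isotropic IGO-ML algorithm, one number computed on a linear function settles almost sure convergence on the whole class of smooth star-unimodal problems. No large population is needed, and the learning rate does not have to be adapted to the problem. For this algorithm and this class, the test on linear slopes proposed in [9] is thus both necessary and sufficient, once it is applied to the logarithmic step size of the algorithm itself.

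Games show where the flow stops being a good model. On a non-degenerate bilinear game the flow conserves $\Psi$, while the algorithm with $\ell>0$ drives it to zero at a linear rate. Selection converts distance from the solution into variance, as in (5), and the maximum likelihood step removes variance. The second effect is of order $\eta^2$ and disappears from the flow. Earlier guarantees for related methods concern strongly convex-concave functions with a problem-dependent learning rate [1], a discrete bilinear game [12], or ordinal potential games [6].

The results have limits. Star-unimodality is stronger than having a single critical point, so smooth unimodal problems in that widest sense are not covered. Neither are sharp ridges or noisy comparisons. The factor $d^3$ is an upper bound for the whole class, games included, and it is not competitive with the (1+1)-ES on well-conditioned minimization. Finally, Lemma 2 uses both the isotropy of the search distribution and the term $-\eta^2\|G\|^2$ in (2). Our proof therefore does not apply to cumulative step size adaptation or to covariance matrix adaptation.
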